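# Ancestral Maximum Likelihood Can Be Repaired, but Not Edge by Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ancestral maximum likelihood (AML) judges a phylogenetic tree by its single best assignment of ancestral sequences. Mossel, Roch and Steel showed that AML is statistically inconsistent, as Felsenstein had shown for parsimony. Both methods minimize a sum over the edges of a function of the Hamming distance, so one may hope that a better function would give a consistent method. We prove that there is none. For any number of states and any nondecreasing edge cost, there is an open set of arbitrarily short branch lengths on which the method either rejects the true tree or shrinks one of its internal edges to zero. For concave costs this happens for every number of taxa from six on. We then show that relying on a single reconstruction is not itself the obstacle. There is a continuous penalty, depending on the tree and its branch lengths but not on the data, under which AML is consistent. This holds for any number of taxa and states, and for all positive branch lengths.

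## 1 Introduction

Maximum likelihood (ML) estimates a phylogeny by summing over the unobserved ancestral sequences, and under the standard Markov models it is statistically consistent [6]. Barry and Hartigan [3] proposed to maximize over these sequences instead. Their method, now called *ancestral maximum likelihood* (AML), has a simple combinatorial form. Like maximum parsimony (MP), it asks for a Steiner tree in sequence space [1, 2]. MP charges an edge the fraction of sites that change on it, and two-state AML charges the entropy of this fraction. Joint estimation of ancestors and branch lengths is used in software for large data sets [13], and its consistency remains a concern in the design of new methods [11].

Neither criterion is consistent. Felsenstein [8] showed that MP can converge to a wrong tree. Mossel, Roch and Steel [10] showed that two-state AML can shrink all internal edges to zero, and asked whether it behaves differently with more states. Shaw, Dinh and Matsen [16] analyzed the bias and collapse of its branch lengths on four taxa. Steel [17] discusses the difference between these two kinds of failure, and Satas, Myers and Shah [14] recently proved inconsistency for error-correction objectives on perfect phylogenies.

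These results concern particular objectives, and they leave open whether the approach can be saved. There are two natural things to try. The first is to change the edge cost, much as a nonlinear correction makes distance methods consistent. The second is to add a penalty to the likelihood. In the classical example of Neyman and Scott [12], maximizing over a growing number of nuisance parameters gives an inconsistent estimate of a variance, and a term depending only on that variance removes the error. (A different route, due to Steel, Hendy and Penny [18], is to transform the data before applying MP. The tree is then no longer fitted to the observed sequences.)

In this paper we settle both possibilities: changing the edge cost never works, whereas a penalty that couples the edges does.

The negative result starts from the familiar observation that a consistent method cannot prefer one resolution of a star tree to another. We show that this forces the cost of a short edge to grow at least as fast as a multiple of the entropy, and that such growth causes shrinkage. The positive result perturbs the rooted star solution of [10]. It draws on several classical ideas: the Farris transform [7], the relation between spanning trees and hierarchies [9], and the construction of proper scoring rules from tangent planes [15].

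### 1.1 Problem Statement

**Symmetric model.** Fix $r\ge2$, and let $\Sigma=\{0,\dots,r-1\}$ and $p^*=(r-1)/r$. Trees are binary, with leaf set $[n]=\{0,\dots,n-1\}$, and $n\ge4$ unless stated otherwise. Logarithms are natural, $x^+=\max(x,0)$, and $H(x)=-x\log x-(1-x)\log(1-x)$.

**Definition 1 ($N_r$ model).** Let $T=(V,E)$ be a tree and let $\mathbf p\in[0,p^*)^E$. Give one vertex a uniform state in $\Sigma$. Independently along each edge $e$, with probability $p_e$, the state is replaced by a uniformly chosen different state. The law of the leaf states is denoted $N_r(T,\mathbf p)$. It is *positive* if all $p_e>0$.

The cases $r=2$ and $r=4$ are the CFN and Jukes–Cantor models. The data are $k$ independent samples, or *sites*.

**Ancestral criteria.** An *assignment* on $T$ gives each vertex a sequence in $\Sigma^k$ and agrees with the data at the leaves. Let $q_e$ be the fraction of sites at which the two ends of $e$ differ. Up to a constant, the negative log-likelihood per site is

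$$\mathcal L(\mathbf p,\mathbf q)=\sum_{e\in E}\big[w(p_e)\,q_e-\log(1-p_e)\big],\qquad w(p)=\log\frac{(r-1)(1-p)}{p},$$

with the convention $\infty\cdot0=0$.

**Definition 2 (Penalized AML).** Given a function $\psi_T$ on $[0,p^*]^E$ for each tree $T$, minimize $\mathcal L(\mathbf p,\mathbf q)+\psi_T(\mathbf p)$ over trees, assignments and $\mathbf p\in[0,p^*]^E$. AML is the case $\psi_T=0$.

**Definition 3 (Additive Criterion).** An *edge cost* is a nondecreasing function $\varphi:[0,1]\to[0,\infty]$ with $\varphi(0)=0$. The associated criterion minimizes $\sum_e\varphi(q_e)$ over trees and assignments.

MP has $\varphi(x)=x$. AML has $\varphi(x)=H(x)+x\log(r-1)$ on $[0,p^*]$, continued as a constant. More generally, suppose that a penalty has the form $\sum_e\psi(p_e)$, with $\psi$ real-valued and bounded below. Minimizing over $\mathbf p$ then gives, up to a constant, an additive criterion with a concave edge cost.

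**Consistency.** A criterion is *consistent* if, for every positive $N_r(T,\mathbf p)$, almost surely $T$ is the only optimal tree for all large $k$.

**Definition 4 (Zones).** Let $\mathcal Q\subseteq(0,p^*)^E$ be nonempty and open.

- $\mathcal Q$ is a *misleading zone* for $T$ if, for each $\mathbf p\in\mathcal Q$, almost surely $T$ fails to be optimal for all large $k$.
- $\mathcal Q$ is a *shrinkage zone* for $T$ if, for each $\mathbf p\in\mathcal Q$, almost surely for all large $k$ some best assignment on $T$ has $q_e=0$ on an internal edge $e$.

Either kind of zone makes an additive criterion inconsistent. In the second case, the two other resolutions of $e$ do at least as well as $T$.

### 1.2 Main Results

**Theorem 1 (No Additive Criterion Is Consistent).** *Let $r\ge2$, let $\varphi$ be any edge cost, and let $0<g<p^*$. At least one of the following holds.*

*(a) For every sufficiently large $n$, some tree on $n$ leaves has a misleading zone inside $(0,g)^E$.*

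*(b) For every $n\ge4$, every tree on $n$ leaves has a shrinkage zone inside $(0,g)^E$.*

*If $\varphi$ is concave, "every sufficiently large $n$" can be replaced by "every $n\ge6$".*

No continuity is assumed. The last statement shows that a penalty $\sum_e\psi(p_e)$ fails on six or more taxa even if $\psi$ is chosen with $n$ and $g$ known.

The proof also identifies the kind of failure in many cases. Alternative (a) holds whenever $\varphi>0$ on $(0,1]$ and

$$\liminf_{x\downarrow0}\frac{\varphi(x)}{x\log(1/x)}=0 .$$

This includes MP, squared distances and Jukes–Cantor corrected distances. For AML, alternative (b) holds for every $r$. So the extra term $x\log(r-1)$, whose effect was left open in [10], does not prevent shrinkage, and long branches are not needed to produce it.

**Theorem 2 (Penalized AML Can Be Consistent).** *For every $r\ge2$ and $n\ge4$, there are continuous functions $\psi_T:[0,p^*]^E\to\mathbb R$ for which penalized AML is consistent. Moreover, under every positive model, almost surely for all large $k$, every optimal solution has $q_e>0$ and $0<p_e<p^*$ on all edges.*

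The penalty depends neither on the data nor on $k$, and no bounds on the true branch lengths are required.

### 1.3 Organization

Section 2 collects facts about edge costs and clade probabilities. Theorems 1 and 2 are proved in Sections 3 and 4, which are independent of each other.

## 2 Preliminaries

### 2.1 Edge Costs

**Degenerate costs.** The *rooted star* is the assignment that gives every internal vertex the sequence of leaf $0$.

**Proposition 1 (Degenerate Costs).** *If $\varphi(x)=0$ for some $x>0$, or if $\varphi(0+)>0$, then (b) holds.*

**Proof.** In the first case, the rooted star eventually has cost zero if all $p_e$ are small. If $\varphi(0+)=\infty$, every assignment eventually has infinite cost.

Suppose that $0<\omega=\varphi(0+)<\infty$. We use the isolating set argument of [10]. Choose a small $a>0$ with $(n-1)\varphi(2a)<n\omega$. Take $p_e$ near $a$ on the pendant edges of $1,\dots,n-1$, and near $0$ elsewhere. Eventually the observed normalized Hamming distances satisfy $0<d(0,i)<\min(2a,d(j,i))$ for all distinct $i,j\ne0$.

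The rooted star costs less than $n\omega$, so a best assignment has at most $n-1$ edges with $q_e>0$. These edges separate all the leaves. Hence there are exactly $n-1$ of them, and contracting the other edges gives a spanning tree on $[n]$. Root it at $0$. The edge from $i$ to its parent costs at least $\varphi(d(0,i))$, so the rooted star is a best assignment. ∎

In proving Theorem 1 we may therefore assume that $\varphi(0+)=0$ and $\varphi>0$ on $(0,1]$. By decreasing $g$, we may also assume that $g\le1/4$ and $\varphi(g)<\infty$.

**Limit problem.** Let $f(x)=\varphi(x-)$ and $\bar\varphi(x)=\varphi(x+)$, with $f(0)=0$ and $\bar\varphi(1)=\varphi(1)$. Then $f\le\varphi\le\bar\varphi$. The function $f$ is lower semicontinuous and positive on $(0,1]$, and $\bar\varphi$ is upper semicontinuous.

An *extension* to $T$ of a law $P$ on $\Sigma^{[n]}$ is a random element $Y$ of $\Sigma^V$ whose leaf states have law $P$. Write $d(Y_u,Y_v)=\mathbb P[Y_u\ne Y_v]$. The *$f$-cost* of $Y$ is $\sum_{uv\in E}f(d(Y_u,Y_v))$, and its $\bar\varphi$-cost is defined likewise. A sequence of data sets *approaches* $P$ if their lengths tend to infinity and their empirical site laws tend to $P$.

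**Proposition 2 (Limit Problem).**

1. *Along a sequence approaching $P$, every limit point of the empirical laws of best assignments on $T$ is an extension of $P$. Its $f$-cost is at most the limit superior of the best costs on $T$. This limit superior is at most the $\bar\varphi$-cost of any extension of $P$ to $T$.*
2. *Let $P=N_r(T,\mathbf p^0)$ with $\mathbf p^0\in[0,g)^E$. Suppose that a property of data sets holds eventually along every sequence approaching $P$. Then it holds almost surely for all large $k$, for every $\mathbf p$ in some nonempty open subset of $(0,g)^E$.*
3. *In particular, $T$ has a misleading zone inside $(0,g)^E$ if such a $P$ has an extension to some tree whose $\bar\varphi$-cost is less than the $f$-cost of every extension to $T$.*

**Proof.** The first bound in part 1 is lower semicontinuity. For the second, divide the sites showing each leaf pattern among the possible ancestral states, in the proportions prescribed by the given extension up to rounding, and use upper semicontinuity.

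In part 2, the property holds for all sufficiently long data sets with empirical law in some neighborhood of $P$. Apply the strong law of large numbers with $\mathbf p$ near $\mathbf p^0$. Part 3 follows from parts 1 and 2. ∎

**Star laws.** Let $O$ be uniform on $\Sigma$. Given $O$, let the leaves be independent, with leaf $i$ equal to $O$ with probability $1-a_i$ and otherwise uniform on the other states. We call this the *star law* with parameters $a_i$. A leaf with $a_i=0$ is a *copy*, and the other leaves are *perturbed*. A star law has the form $N_r(T,\mathbf p^0)$ for every $T$, with $p_e^0=0$ on internal edges.

**Minorants.** A *minorant* is a continuous, concave, nondecreasing function $F$ with $F(0)=0$ and $0<F\le f$ on $(0,1]$. Such a function is subadditive. Hence, in any extension, the path from $u$ to $v$ has $f$-cost at least $F(d(Y_u,Y_v))$. We call $b\in(0,g)$ a *contact point* if $F(b)=f(b)$ for some minorant $F$.

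### 2.2 Clade Probabilities

Root the trees at leaf $0$. The *clade* of a vertex $v\ne0$ is the set of leaves at or below $v$. For nonempty $A\subseteq\{1,\dots,n-1\}$ and $x\in\Sigma^{[n]}$, let $I_A(x)$ indicate that all leaves in $A$ have the same state and that this state differs from $x_0$. Put

$$m_A(P)=\frac{\mathbb E_P I_A}{r-1}.$$

For $P=N_r(T,\mathbf p)$, let $t_v$ be the product of $1-p_e/p^*$ over the path from $0$ to $v$. For a leaf $a\neq0$ write $\theta_a=t_a$, so that

$$\theta_a=\mathbb E_P[\,1-I_a/p^*\,].\tag{1}$$

The *depth* of $v$ is $z_v=z(t_v)$, where

$$z(t)=\frac{(1-t)(r-1+t)}{r^2t^2}.$$

The function $z$ is a decreasing diffeomorphism from $(0,1]$ onto $[0,\infty)$. For distinct leaves $a,b\neq0$, let $z_{ab}$ be the depth of their last common ancestor.

**Proposition 3 (Clade Recursion).** *We have $m_a=(1-\theta_a)/r$ at a leaf. Put $\gamma_a=\theta_a$. If $v$ has clade $A$ and its children have clades $B$ and $B'$, put*

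$$\gamma_A=m_B\gamma_{B'}+m_{B'}\gamma_B+\frac{r-2+2t_v}{rt_v}\,\gamma_B\gamma_{B'}.$$

*Then $\gamma_A\ge\prod_{a\in A}\theta_a$, and*

$$m_A=m_Bm_{B'}+\gamma_B\gamma_{B'}\,z_v.\tag{2}$$

**Proof.** Let $X_v$ be the state at $v$ in the model. Condition on $X_0$, fix a state $s\ne X_0$, and set

$$\xi_v=\frac{\mathbf 1\{X_v=s\}-(1-t_v)/r}{t_v}.$$

These variables have mean zero and form a martingale along every path from the root. Direct calculation gives

$$\xi_v^2=z_v+\frac{r-2+2t_v}{rt_v}\,\xi_v.$$

We claim that, given $X_v$, all of $A$ is in state $s$ with probability $m_A+\gamma_A\xi_v$. This is clear at a leaf. At an internal vertex, induction and conditional independence give the probability as $(m_B+\gamma_B\xi_v)(m_{B'}+\gamma_{B'}\xi_v)$. Expanding proves the claim and (2). The lower bound on $\gamma_A$ follows because $r-2+2t\ge rt$. ∎

By (1) and (2), the numbers $\theta_a$ and $z_{ab}$ are determined by $P$. Let $\mathcal M_l$ be the set of laws $N_r(T,\mathbf p)$, over all trees on $[n]$, with every $\theta_a\ge1/l$. Call $-\log(1-p_e/p^*)$ the *length* of $e$. For any tree $T'$, let $\omega_{T'}(P)$ be the total length of those edges of the generating tree whose lower endpoint has a clade that is not a clade of $T'$. If $P$ is positive on $T$, then $\omega_{T'}(P)>0$ for all $T'\ne T$.

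**Proposition 4 (Dependence on Depths).** *There is $C=C(r,n,l)$ with the following property. If $P',P''\in\mathcal M_l$ have the same vector $\theta$, then for $|A|\ge2$ and every $T$,*

$$|m_A(P')-m_A(P'')|\le C\max_{a\ne b\in A}|z'_{ab}-z''_{ab}|,\qquad |\omega_T(P')-\omega_T(P'')|\le C\max_{a\ne b}|z'_{ab}-z''_{ab}|.$$

**Proof.** Let $h_{ab}$ be the length of the common part of the paths from $0$ to $a$ and to $b$. Then $h_{aa}=-\log\theta_a$, and for $a\ne b$ the number $h_{ab}$ is a Lipschitz function of $z_{ab}$. In the generating tree restricted to $A\cup\{0\}$, the edge above a nonempty set $S\subseteq A$ has length

$$L_S=\Big(\min_{a,b\in S}h_{ab}-\max_{a\in S,\ b\in A\setminus S}h_{ab}\Big)^+.$$

Here an empty maximum is $0$, and the formula gives $0$ when $S$ is not a clade. (It is a rooted form of Buneman's index [4].) Taking $A=\{1,\dots,n-1\}$ gives the second bound.

For the first, identify $\Sigma$ with $\mathbb Z_r$. The vector $(X_a-X_0)_{a\in A}$ is distributed as $\sum_S\zeta_S\mathbf 1_S$, where the $\zeta_S$ are independent, equal to zero with probability $e^{-L_S}$, and uniform otherwise. Couple the two sums term by term. ∎

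### 2.3 The Consensus Extension

The *consensus extension* of a pattern $x$ gives the vertex with clade $A$ the common state of $A$ if $I_A(x)=1$, and the state $x_0$ otherwise. For $r=2$ this is the Camin–Sokal reconstruction [5]. Sums over $A\in T$ will range over the clades of $T$ with at least two leaves.

**Proposition 5 (Weighted Parsimony).** *Let $\mu_a\in[1,5]$ for each leaf $a\ne0$, and let $\alpha_A>0$ for $A\in T$, with $\sum_A\alpha_A\le1/(4n)$. Give the edge above a clade $B$ the weight*

$$\sum_{a\in B}\mu_a-\sum_{A\in T,\ A\subseteq B}\alpha_A\ \in[1/2,\,5n].$$

*In the consensus extension of $x$, the edges on which the state changes have total weight*

$$\sum_a\mu_aI_a(x)-\sum_{A\in T}\alpha_AI_A(x).$$

*For any other choice of ancestral states, the total is larger by at least $\min_A\alpha_A$.*

**Proof.** Let $N_A$ count the changes on the path from $0$ to the vertex with clade $A$. The total weight is $\sum_a\mu_aN_a-\sum_A\alpha_AN_A$. Always $N_a\ge I_a$ and $N_A\le n$.

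If some $N_a>I_a$, the total is at least $\sum_a\mu_aI_a+3/4$. Otherwise every path from the root has at most one change, so $N_A\le I_A$ for all $A$. Equality holds throughout exactly for the consensus extension. ∎

## 3 Proof of Theorem 1

Let

$$\kappa=\liminf_{x\downarrow0}\frac{f(x)}{x\log(1/x)}\in[0,\infty].$$

Replacing $f$ by $\varphi$ does not change this number. We consider three conditions.

**(S0)** $\kappa>0$.

**(S1)** Every contact point has a neighborhood in which $|\varphi(x)-\varphi(x')|\le f(|x-x'|)/3$.

**(S2)** There is a contact point $c$ such that $f(x)>f(c)$ for all $x>c$ and, with $\tau=c/(r-1)$,

$$\limsup_{t\downarrow0}\frac{f(c)-f(c-t)}{t}<\kappa\,\frac{H(\tau)}{\tau}.$$

The proof has two parts.

1. [Shrinkage] The three conditions imply (b).
2. [Reduction] If (a) fails, the three conditions hold.

We will use the elementary bounds

$$\log(1/x)+1-x\ \le\ H(x)/x\ \le\ \log(1/x)+1,\qquad 0<x<1.\tag{3}$$

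### 3.1 A Criterion for Shrinkage

**Proposition 6 (Shrinkage).** *Conditions (S0)–(S2) imply (b).*

**Proof.** Take $c$ from (S2), and a minorant $F_c$ with $F_c(c)=f(c)$. Note that $r\tau\le2c\le1/2$. Choose $\kappa'\in(0,\kappa)$ and a number $\ell$ larger than the limit superior in (S2), with

$$\ell<\kappa'H(\tau)/\tau.\tag{4}$$

Choose $x_1\in(0,c)$ so that

$$f(c)-f(c-t)\le\ell t\quad\text{and}\quad f(t)>(\ell+\kappa')t\qquad\text{for }0<t\le x_1.\tag{5}$$

Then choose $x_2\in(0,x_1)$ with $f(x_2)<F_c(x_1)$.

The function $f(x)/x-\kappa'\log(1/x)$ is lower semicontinuous and tends to infinity at $0$. It therefore attains its minimum $M$ over $(0,x_2]$ at some point $b$. Define

$$F(x)=\kappa'x\log(1/x)+Mx\quad(x\le b),\qquad F(x)=f(b)\quad(x\ge b).$$

On $(0,b)$ we have $F'\ge f(b)/b-\kappa'>\ell$. So $F$ is a minorant and $b$ is a contact point.

Let $T$ be any tree. Choose a vertex $v$ adjacent to two leaves, and let $u$ be its third neighbor, which is internal. Let $P$ be the star law with parameters $b$ and $c$ at these two leaves and with copies at all other leaves. Denote the states of the two leaves by $B$ and $C$.

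**Claim 1 (Unique Minimizer).** *An extension of $P$ to $T$ with $f$-cost at most $f(b)+f(c)$ has state $O$ at every internal vertex, almost surely.*

**Proof.** Let $s,\beta,\gamma$ be the distances from $Y_v$ to $O,B,C$. Let $K$ be the $f$-cost of all edges other than the two pendant edges at $v$. These edges include a path from $v$ to a copy, so $K\ge F(s)$ and $K\ge F_c(s)$.

Since $F_c(s)+F_c(\gamma)\ge f(c)$, we have $F_c(\beta)\le f(b)$, and so $\beta<x_1$. Since $F(s)+F(\beta)\ge f(b)$, we have $f(\gamma)\le f(c)$, and so $\Delta:=c-\gamma\ge0$ by (S2).

Next,

$$\Delta\le s,\qquad \Delta\le\beta-b+r\tau b,\qquad \Delta\le s+\beta-b+\tau b.\tag{6}$$

The first two are triangle inequalities, as $d(B,C)=b+c-r\tau b$. The third is the expectation of

$$\mathbf 1\{Y_v\ne O\}+\mathbf 1\{Y_v\ne B\}+\mathbf 1\{Y_v\ne C\}\ge\mathbf 1\{B\ne O\}+\mathbf 1\{C\ne O\}-\mathbf 1\{B=C\ne O\}.$$

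In particular $\beta\ge b/2$ and $\Delta\le\beta<x_1$. By (5) and the bound on the total cost,

$$K+f(\beta)-f(b)\le\ell\Delta.\tag{7}$$

If $s\ge b$, then $K\ge f(b)$ and $f(\beta)>\ell\beta\ge\ell\Delta$, contrary to (7). So $s<b$.

Put $t=(b-\beta)^+$. The triangle inequality and (6) give

$$t\le\min(s,r\tau b),\qquad \Delta\le s-t+\min(t,\tau b).$$

On the other hand,

$$K+f(\beta)-f(b)\ \ge\ F(s)+F(b-t)-F(b)\ =\ \big[F(s)-F(t)\big]+\kappa'bH(t/b).$$

The bracket is at least $\ell(s-t)$, strictly so if $s>t$. The last term is at least $\ell\min(t,\tau b)$, strictly so if $t>0$. This follows from (4), because $H(x)/x$ decreases and $H$ increases on $[\tau,r\tau]$.

Comparison with (7) gives $s=t=0$. Then $\beta=b$ and $\Delta=0$, and (7) gives $K=0$. ∎

Now consider best assignments on $T$ along a sequence of data sets approaching $P$. By (S1), $\varphi$ is continuous at $b$ and $c$. So the extension with all internal states equal to $O$ has $\bar\varphi$-cost $f(b)+f(c)$. By Proposition 2 and Claim 1, the best assignments converge to this extension. Thus $q_{uv}\to0$, and the distances from both $u$ and $v$ to the two perturbed leaves tend to $b$ and $c$.

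Suppose that $q_{uv}>0$ far along the sequence, and replace the sequence at $v$ by the one at $u$. This saves $\varphi(q_{uv})$ on the edge $uv$. By (S1), it adds at most $\frac23f(q_{uv})$ on the two pendant edges, contradicting optimality. Hence $q_{uv}=0$ eventually, and Proposition 2 gives a shrinkage zone. ∎

For AML we have $\kappa=1$ and $\varphi'(c)=\log((1-c)/\tau)<H(\tau)/\tau$. Condition (S1) holds because $\varphi$ is locally Lipschitz away from $0$ and $\varphi(x)/x\to\infty$. This proves the statement about AML in Section 1.2.

### 3.2 Reduction to the Criterion

**Proposition 7 (Reduction).** *If (a) fails, then (S0)–(S2) hold.*

In particular, $\kappa=0$ implies (a), as stated in Section 1.2.

**Proof.** Since $f$ need not be subadditive, the cheapest way to attach a perturbed leaf to a large set of copies may use several edges. For $0\le x<g$, define

$$G(x)=\min\sum_{j\ge1}\big[f((y_{j-1}-y_j)^+)+f(y_j)\big],$$

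where $y_0=x$ and the minimum is over $(y_j)_{j\ge1}\in[0,1]^{\mathbb N}$. Let $G_N(x)$ be the minimum of the sum of the first $N$ terms.

By compactness and lower semicontinuity, the minima are attained, $G_N\uparrow G$, and $G$ is lower semicontinuous. As $G$ is nondecreasing, it is left continuous. Also $f(x/2)\le G(x)\le f(x)$.

Passing to running minima shows that nonincreasing sequences suffice. Hence

$$G(x)=\min_{0\le y\le x}\big[f(x-y)+f(y)+G(y)\big].\tag{8}$$

A sequence of finite cost tends to zero. Since $f(0+)=0$, the value $G(x)$ is also the infimum over nonincreasing sequences that are eventually zero.

**Claim 2 (No Gain).** *Consider a star law with at least one copy and with perturbed leaves of parameters $a_1,\dots,a_m\in(0,g)$. Every extension, to any tree with at least two leaves, has $\bar\varphi$-cost at least $\sum_iG(a_i)$.*

**Proof.** Otherwise some extension has $\bar\varphi$-cost less than $\sum_iG_N(a_i)$ for some $N$. Replacing a copy by a subtree of copies, with state $O$ throughout, gives an extension of the same cost on $n$ leaves for every large $n$.

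For large $n$ there is another tree $T$ on these leaves, in which each perturbed leaf starts its own path through $N$ internal vertices, each adjacent to a copy, and these paths are disjoint. In any extension to $T$, let $y_j$ be the distance from the $j$-th internal vertex of the $i$-th path to $O$. The triangle inequality shows that this path and its attached pendant edges have $f$-cost at least $G_N(a_i)$. By Proposition 2, $T$ has a misleading zone. So (a) holds, a contradiction. ∎

**Claim 3 (Sharing and Branching).** *For integers $m\ge2$ and $x,\delta>0$ with $x+\delta<g$,*

$$G(x+\delta)\le f(x)+\frac{f(\delta)}m\qquad\text{whenever }\ \delta\le\Big(\frac{x}{r-1}\Big)^m.\tag{9}$$

*For $0\le y\le x<g$,*

$$G(x)\le f(x-y)+2G(y).\tag{10}$$

**Proof.** Let $\rho<1$ be close to $1$. Note that $\bar\varphi(\rho t)\le f(t)$ for all $t$.

For (9), take one copy and $m$ leaves with parameter $\rho(x+\delta)\ge x$. These $m$ leaves share a state other than $O$ with probability at least $(x/(r-1))^m\ge\delta$. Using extra randomness, select a subevent of probability $\rho\delta$. Let $Z$ be the shared state on this subevent and $O$ elsewhere. Give every internal vertex the state $Z$. By Claim 2,

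$$mG(\rho(x+\delta))\le\bar\varphi(\rho\delta)+m\bar\varphi(\rho x)\le f(\delta)+mf(x).$$

Let $\rho\uparrow1$.

For (10), assume $x>0$ and take one perturbed leaf $X$ with parameter $\rho x$. Let $U$ be an independent uniform variable on $[0,x]$. Put $Z_t=X$ if $U\le t$, and $Z_t=O$ otherwise. Then $d(Z_t,Z_{t'})=\rho|t-t'|$.

Let $y=y_0\ge y_1\ge\cdots$ be eventually zero. Join the perturbed leaf to a vertex with state $Z_y$. From this vertex run two paths, each with states $Z_{y_1},Z_{y_2},\dots$, each ending in a copy, and with a copy attached to every intermediate vertex. Apply Claim 2, take the infimum over the sequence, and let $\rho\uparrow1$. ∎

**Claim 4 (First Step).** *For each $x\in(0,g)$ there is $y\in[0,x]$ such that*

$$G(x)=f(x-y)+2f(y),\qquad G(y)=f(y),$$

*and either $y=0$ or $y\ge(x/2r)^2$.*

**Proof.** Take a minimizer $y$ in (8). Comparison with (10) gives $f(y)\le G(y)$, which proves both identities. Suppose that $0<y<(x/2r)^2$. Then $x-y\ge x/2$, so (9) with $m=2$ gives $G(x)\le f(x-y)+f(y)/2$. This contradicts the first identity. ∎

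**Claim 5 (Entropy Growth).** *Condition (S0) holds.*

**Proof.** Since $G>0$ on $(0,g)$ and $G(0+)=0$, there is $x_0<g/3$ with $G(2x_0)>G(x_0)$. Put $y_*=(x_0/2r)^2$. For small $\delta>0$, let

$$m=\Big\lfloor\frac{\log(1/\delta)}{\log((r-1)/y_*)}\Big\rfloor .$$

Let $x\in[x_0,2x_0]$ and take $y$ from Claim 4. If $y=0$, then (9) gives $G(x+\delta)\le G(x)+f(\delta)/m$. Otherwise $y\ge y_*$, and (10) followed by (9) gives

$$G(x+\delta)\le f(x-y)+2G(y+\delta)\le G(x)+2f(\delta)/m.$$

Summing over consecutive steps of length $\delta$, we obtain

$$0<G(2x_0)-G(x_0)\le2\lceil x_0/\delta\rceil f(\delta)/m.$$

So $f(\delta)$ is at least a positive constant times $\delta\log(1/\delta)$. ∎

**Claim 6 (Contact Points).** *We have $G=f$ near every contact point, and (S1) holds.*

**Proof.** Let $F$ be a minorant with $F(b)=f(b)$. Monotonicity and (9) give $\limsup_{x\to b}G(x)\le f(b)$. With $y=y(x)$ from Claim 4, subadditivity gives $G(x)\ge F(x)+f(y)$. Hence $f(y)\to0$, and so $y\to0$, as $x\to b$. By the last part of Claim 4, $y=0$ for $x$ near $b$. That is, $G(x)=f(x)$ there.

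Now (9) with $m=3$ gives $|f(x)-f(x')|\le f(|x-x'|)/3$ in a neighborhood of $b$. In that neighborhood $f$ is continuous, and therefore equals $\varphi$. ∎

It remains to verify (S2). For small $\eta>0$, let $x_1=\max\{x:f(x)\le\eta\}$, which lies in $(0,g)$. By Claim 5, $f(x)/x$ attains its minimum over $(0,x_1]$ at some point $c$. Then $(f(c)/c)\min(x,c)$ is a minorant, so $c$ is a contact point. We have $f(x)>f(c)$ for $c<x\le x_1$ by minimality, and for $x>x_1$ by the choice of $x_1$.

The difference quotients in (S2) are at most $f(c)/c$. This settles the case $\kappa=\infty$.

Suppose that $\kappa<\infty$, and fix a small $t>0$. By Claim 6, $G=f$ on a neighborhood of $[c-t,c]$. Summing (9) across this interval gives, for small $\delta$,

$$f(c)-f(c-t)\le\lceil t/\delta\rceil\,\frac{f(\delta)}m,\qquad m=\Big\lfloor\frac{\log(1/\delta)}{\log((r-1)/(c-t))}\Big\rfloor.$$

Let $\delta\to0$ along a sequence realizing $\kappa$. We obtain

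$$f(c)-f(c-t)\le\kappa t\log\frac{r-1}{c-t}.$$

So the limit superior in (S2) is at most $\kappa\log(1/\tau)$. By (3), this is less than $\kappa H(\tau)/\tau$. ∎

### 3.3 Concave Costs

**Proposition 8 (Six Taxa Suffice).** *Let $\varphi$ be concave. Suppose that, for some $n\ge6$, no tree on $n$ leaves has a misleading zone inside $(0,g)^E$. Then (S0)–(S2) hold.*

**Proof.** Here $f=\varphi=\bar\varphi$ is itself a minorant, so every point of $(0,g)$ is a contact point. Choose $c\in(0,g)$ at which $\varphi$ has a derivative $\ell>0$. Put $\tau=c/(r-1)$ and $\sigma=\tau^2$.

For $x\in(0,g)$, consider the star law with perturbed leaves of parameters $x,c,c$ and with $n-3$ copies. On a tree that makes each perturbed leaf the sibling of a copy, every extension costs at least $\varphi(x)+2\varphi(c)$.

Now take a tree in which an edge separates the perturbed leaves from the copies. The three perturbed leaves share a state other than $O$ with probability $\sigma x$. Give the internal vertices on their side this state when that happens, and use $O$ in all other cases. By Proposition 2,

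$$\varphi(\sigma x)+\varphi((1-\sigma)x)+2\varphi(c-\sigma x)\ge\varphi(x)+2\varphi(c).$$

By concavity, $\varphi(c)-\varphi(c-\sigma x)\ge\ell\sigma x$, and $U(L)=e^L\varphi(e^{-L})$ is nonnegative and nondecreasing. For $L>L_0=\log(1/g)$, the inequality above gives

$$\sigma\,U\Big(L+\log\frac1\sigma\Big)+(1-\sigma)\,U\Big(L+\log\frac1{1-\sigma}\Big)-U(L)\ge2\ell\sigma.$$

Integrating from $L_0$ to $L$ and cancelling the common parts of the integrals, we obtain

$$H(\sigma)\,U\big(L+\log(1/\sigma)\big)\ge2\ell\sigma(L-L_0).$$

Thus $\kappa\ge2\ell\sigma/H(\sigma)$, which gives (S0). Condition (S1) follows because $\varphi$ is locally Lipschitz on $(0,1)$ and $\varphi(x)/x\to\infty$. Condition (S2) is clear if $\kappa=\infty$. Otherwise (3) gives

$$\ell\le\kappa\big(\log(1/\tau)+\tfrac12\big)<\kappa H(\tau)/\tau.\qquad∎$$

Propositions 1, 6, 7 and 8 prove Theorem 1.

## 4 Proof of Theorem 2

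By Proposition 5, edge weights can reproduce certain linear combinations of the indicators $I_A$. We construct a family of such combinations for each tree, so that the family of the true tree contains the one with the smallest expectation. There are three steps.

1. [Supporting Functions] On $\mathcal M_l$ we find a potential whose tangent planes use only the clades of the tree at the point of tangency.
2. [All Branch Lengths] We combine these potentials over all $l$.
3. [The Penalty] We obtain $\psi_T$ by taking a conjugate.

### 4.1 Supporting Functions

**Proposition 9 (Supporting Functions).** *For each $l\ge2$ there are $c>0$ and a bounded function $W$ on $\mathcal M_l$, strictly positive at positive laws, with the following property. For every $T$ and every $P=N_r(T,\mathbf p)\in\mathcal M_l$, there is a linear combination $R$ of $1$, the $I_a$, and the $I_A$ with $A\in T$, such that $\mathbb E_PR=W(P)$ and*

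$$\mathbb E_{P'}R\le W(P')+\|\theta'-\theta\|^2-c\,\omega_T(P')\qquad\text{for all }P'\in\mathcal M_l.\tag{11}$$

*The coefficients of $R$ are bounded uniformly in $T$ and $P$, and those of the $I_A$, $A\in T$, are at least $c$.*

**Proof.** Throughout, $C$ denotes constants depending only on $r,n,l$. We take $\varepsilon>0$ sufficiently small in terms of these constants.

For $P\in\mathcal M_l$, let $z_1\ge\dots\ge z_{n-2}$ be the depths of the internal vertices, and define

$$W(P)=\sum_{j=1}^{n-2}\varepsilon^j(z_j+z_j^2).$$

For every $y$, the relation "$a=b$ or $z_{ab}\ge y$" is an equivalence relation on $\{1,\dots,n-1\}$, and

$$\text{its number of classes is }\ n-1-\#\{j:z_j\ge y\}.\tag{12}$$

So $W$ depends only on the law $P$, even when several trees generate it.

Fix $T$ and $P$ as in the statement. Order the internal vertices of $T$ as $v_1,\dots,v_{n-2}$, so that $v_j$ has depth $z_j$ and children precede their parents. Let $A_j$ be the clade of $v_j$.

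Proposition 3 expresses $m_{A_j}$ as a function $M_j(\theta,z_1,\dots,z_j)$. Its formulas define $M_j$ as a smooth function on the whole box $[1/l,1]^{n-1}\times[0,z(1/l)]^{n-2}$. The function $M_j$ is affine in $z_j$, and $\partial M_j/\partial z_j\ge l^{-n}$ at the parameters of $P$.

With derivatives taken at those parameters, define $\alpha_j$ and $\nu_a$ by

$$\sum_{i\ge j}\alpha_i\frac{\partial M_i}{\partial z_j}=\varepsilon^j(1+2z_j),\qquad \nu_a=\sum_j\alpha_j\frac{\partial M_j}{\partial\theta_a}.\tag{13}$$

The first system is triangular. By downward induction, its terms with $i>j$ are $O(\varepsilon^{j+1})$, and hence

$$\varepsilon^j/C\le\alpha_j\le C\varepsilon^j.\tag{14}$$

Set

$$R=W(P)+\sum_j\alpha_j\Big(\frac{I_{A_j}}{r-1}-m_{A_j}(P)\Big)-\sum_a\nu_a\Big(1-\frac{I_a}{p^*}-\theta_a\Big).$$

Everything except (11) is now clear.

Let $P'\in\mathcal M_l$ be generated on any tree, with sorted depths $z'_j$. We compare it with a law on $T$. Let $y_j$ be the maximum of $z'_{ab}$ over the pairs $a,b$ whose last common ancestor in $T$ is $v_j$. Put

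$$z''_j=\min_{i\le j}y_i,\qquad D_j=z'_j-z''_j.$$

The sequence $z''_j$ is nonnegative and nonincreasing. If a leaf $a$ is a child of $v_j$, then $z''_j\le y_j\le z(\theta'_a)$. So there is a law $P''\in\mathcal M_l$ on $T$ with leaf parameters $\theta'$ in which $v_j$ has depth $z''_j$.

**Claim 7 (Projection).** *All $D_j$ are nonnegative. For distinct $a,b\in A_j$,*

$$|z'_{ab}-z''_{ab}|\le\sum_{i<j}D_i.$$

**Proof.** For each $i$, choose a pair of leaves attaining $y_i$, and regard it as an edge of weight $y_i$. The pairs chosen at $v_i$ and its descendants form a spanning tree of $A_i$. In particular, any $j$ chosen pairs form a forest. If their weights are all at least $y$, the relation in (12) for $P'$ has at most $n-1-j$ classes, so $z'_j\ge y$. Thus the $j$-th largest of the weights is at most $z'_j$. This gives $D_j\ge0$.

The smallest of $y_1,\dots,y_j$ is $z''_j$. The other $j-1$ have sum at most $\sum_{i<j}z'_i$. Therefore

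$$\sum_{i\le j}(y_i-z''_i)\le\sum_{i<j}D_i,$$

and every term on the left is nonnegative.

Finally, let $a,b\in A_j$ have last common ancestor $v_i$ in $T$, so that $i\le j$ and $z''_{ab}=z''_i$. These leaves are joined by a path of chosen pairs with indices at most $i$. By transitivity of the relation in (12), $z'_{ab}\ge z''_i$. By definition, $z'_{ab}\le y_i$. The claim follows. ∎

**Claim 8 (Laws on the Same Tree).** *We have $\mathbb E_{P''}R\le W(P'')+\|\theta'-\theta\|^2$.*

**Proof.** Put $\Delta_j=z''_j-z_j$ and $\rho_j^2=\|\theta'-\theta\|^2+\sum_{i<j}\Delta_i^2$. Let $\mathcal E_j$ be the remainder in the first-order Taylor expansion of $M_j$ from $(\theta,z)$ to $(\theta',z'')$. By (1) and (13), the linear terms cancel, leaving

$$\mathbb E_{P''}R-W(P'')=\sum_j\alpha_j\mathcal E_j-\sum_j\varepsilon^j\Delta_j^2.$$

Since $M_j$ is affine in $z_j$, we have $|\mathcal E_j|\le C(\rho_j^2+\rho_j|\Delta_j|)$. By (14),

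$$\alpha_j|\mathcal E_j|\le\varepsilon^j\big(\tfrac12\Delta_j^2+C\rho_j^2\big).$$

For $\varepsilon\le1/2$,

$$\sum_j\varepsilon^j\rho_j^2\le2\varepsilon\Big(\|\theta'-\theta\|^2+\sum_j\varepsilon^j\Delta_j^2\Big).$$

Taking $\varepsilon$ small proves the claim. ∎

The laws $P'$ and $P''$ have the same leaf parameters. So Proposition 4, Claim 7 and (14) give

$$\mathbb E_{P'}R-\mathbb E_{P''}R\le C\sum_j\varepsilon^j\sum_{i<j}D_i\le\frac12\sum_j\varepsilon^jD_j.$$

Also $W(P')-W(P'')\ge\sum_j\varepsilon^jD_j$. Together with Claim 8, this yields

$$\mathbb E_{P'}R\le W(P')+\|\theta'-\theta\|^2-\frac12\sum_j\varepsilon^jD_j.$$

Since $\omega_T(P'')=0$, Proposition 4 and Claim 7 with $j=n-2$ give $\omega_T(P')\le C\sum_jD_j$. This proves (11) for a sufficiently small $c>0$. ∎

### 4.2 All Branch Lengths

For each integer $l\ge1$, apply Proposition 9 on $\mathcal M_{3l}$. Denote the resulting potential and constant by $W_l$ and $c_l$. Put

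$$\Gamma_l(\theta)=K_l\sum_a\big((1/l-\theta_a)^+\big)^2,\qquad U_l=W_l-\Gamma_l,$$

where $K_l$ is so large that $U_l\le0$ on $\mathcal M_{3l}\setminus\mathcal M_{2l}$. On $\mathcal M_l$ we have $U_l=W_l$.

Let $P\in\mathcal M_{2l}$ be a law on $T$, with supporting function $R$. Subtract from $R$ the tangent plane of $\Gamma_l$ at $\theta$, evaluated at the vector $(1-I_a/p^*)_a$, and call the result $\tilde R$. By (1) and (11), $\mathbb E_P\tilde R=U_l(P)$ and

$$\mathbb E_{P'}\tilde R\le U_l(P')+(K_l+1)\|\theta'-\theta\|^2-c_l\,\omega_T(P')\qquad\text{for }P'\in\mathcal M_{3l}.\tag{15}$$

To absorb the error term, we use the quadratic function

$$Q_P=\sum_a\big[(I_a-\mathbb E_PI_a)^2+3I_a\big].$$

It is affine in the indicators $I_a$, with coefficients in $[2,4]$. Writing $Q^*(P')=\mathbb E_{P'}Q_{P'}$, we have

$$\mathbb E_{P'}Q_P=Q^*(P')+(p^*)^2\|\theta'-\theta\|^2\ \ge\ Q^*(P')+\tfrac14\|\theta'-\theta\|^2.\tag{16}$$

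Choose $\eta_l>0$ so small that, uniformly in $T$ and $P$:

- $\eta_l(K_l+1)\le1/4$;
- $\eta_l|\tilde R|\le1/(144l^2)$ at every pattern;
- the absolute values of the coefficients of $\eta_l\tilde R$ have sum at most $1/(4n)$.

We call $S=Q_P-\eta_l\tilde R$ a *score of level $l$* on $T$. Let $\mathcal S_T$ be the set of scores on $T$ of all levels. For any law $\hat P$ on $\Sigma^{[n]}$, put

$$V_T(\hat P)=\inf_{S\in\mathcal S_T}\mathbb E_{\hat P}S.$$

The scores are uniformly bounded, so $V_T$ is continuous.

**Proposition 10 (The True Tree Is Optimal).** *Let $P'$ be a positive law on $T'$. Then $V_{T'}(P')<Q^*(P')$, and $V_{T'}(P')<V_T(P')$ for every $T\ne T'$.*

**Proof.** Write $Q^*=Q^*(P')$. For each $l$ with $P'\in\mathcal M_{2l}$, put $u_l=\eta_lU_l(P')$. Then $|u_l|\le1/(144l^2)$, and $u_l>0$ for all large $l$. So $u=\max_lu_l$ exists and is positive. Using a score built from $T'$ and $P'$, we get

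$$V_{T'}(P')\le Q^*-u.$$

Now let $S$ be a score of level $l$ on $T\ne T'$. There are three cases.

- If $P'\in\mathcal M_{2l}$, then (15) and (16) give $\mathbb E_{P'}S\ge Q^*-u+\eta_lc_l\,\omega_T(P')$, where $\omega_T(P')>0$.
- If $P'\in\mathcal M_{3l}\setminus\mathcal M_{2l}$, the same inequalities give $\mathbb E_{P'}S\ge Q^*$, since $U_l(P')\le0$.
- If $P'\notin\mathcal M_{3l}$, then $\|\theta'-\theta\|\ge1/(6l)$, and (16) gives $\mathbb E_{P'}S\ge Q^*$.

So at each level the infimum is strictly greater than $Q^*-u$. Moreover, every score of level $l$, on any tree, satisfies

$$\mathbb E_{P'}S\ge Q^*-\frac1{144l^2}.\tag{17}$$

The right side is at least $Q^*-u/2$ for all but finitely many $l$. Hence $V_T(P')>Q^*-u$. ∎

### 4.3 The Penalty

Each $S\in\mathcal S_T$ is a constant $s_S$ plus a function of the kind in Proposition 5. Let $\mathbf w_S\in[1/2,5n]^E$ be the corresponding edge weights. Define

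$$\Phi_T(\mathbf q)=\inf_{S\in\mathcal S_T}\big(s_S+\mathbf w_S\cdot\mathbf q\big),\qquad \psi_T(\mathbf p)=\max_{\mathbf q\in[0,1]^E}\big[\Phi_T(\mathbf q)-\mathcal L(\mathbf p,\mathbf q)\big].$$

**Continuity.** Raising one coordinate of $\mathbf q$ by $\delta$ raises $\Phi_T$ by an amount between $\delta/2$ and $5n\delta$. So the maximum defining $\psi_T$ does not change if each $w(p_e)$ in $\mathcal L$ is replaced by $\min(w(p_e),5n)$. It follows that $\psi_T$ is finite and continuous on $[0,p^*]^E$.

**Consistency.** By definition, $\mathcal L(\mathbf p,\mathbf q)+\psi_T(\mathbf p)\ge\Phi_T(\mathbf q)$. Conversely, $w$ maps $(0,p^*)$ onto $(0,\infty)$, so for any score $S$ there is $\mathbf p$ with $(w(p_e))_e=\mathbf w_S$. For this $\mathbf p$ we have $\psi_T(\mathbf p)\le s_S+\sum_e\log(1-p_e)$, and hence $\mathcal L(\mathbf p,\mathbf q)+\psi_T(\mathbf p)\le s_S+\mathbf w_S\cdot\mathbf q$. Therefore

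$$\min_{\mathbf p}\big[\mathcal L(\mathbf p,\mathbf q)+\psi_T(\mathbf p)\big]=\Phi_T(\mathbf q),\tag{18}$$

the minimum being attained by lower semicontinuity.

Now minimize over assignments. By Proposition 5, applied at each site, the best value of penalized AML on $T$ is exactly $V_T(\hat P_k)$, where $\hat P_k$ is the empirical law of the sites. If the data come from a positive law $P'$ on $T'$, then $\hat P_k\to P'$ almost surely. By continuity and Proposition 10, $T'$ is the only optimal tree for all large $k$.

**No edge degenerates.** Take an optimal solution for large $k$, and a sequence of scores approaching the infimum in $\Phi_{T'}(\mathbf q)$. Each of them satisfies

$$V_{T'}(\hat P_k)\le\mathbb E_{\hat P_k}S\le s_S+\mathbf w_S\cdot\mathbf q,$$

and the right side tends to the left side.

Since $V_{T'}(P')<Q^*(P')$ and the scores are uniformly bounded, (17) shows that for large $k$ these scores come from finitely many levels. Their coefficients $\alpha_A$ are therefore bounded away from zero. The last part of Proposition 5 now forces the assignment to be the consensus extension at every site.

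Eventually every pattern occurs in the data, and then $0<q_e<1$ on every edge. By (18), this interior point $\mathbf q$ attains the maximum defining $\psi_{T'}(\mathbf p)$ at the optimal $\mathbf p$. Hence $1/2\le w(p_e)\le5n$, and so $0<p_e<p^*$, for all $e$. This proves Theorem 2. ∎

## 5 Concluding remarks

Theorem 2 is an existence result. Its constants are small, and we make no claim about the sequence length it requires. The optimal $p_e$ serve as weights and are not estimates of the true substitution probabilities. Those can still be recovered from the optimal assignment: the sum of $q_e$ from leaf $0$ to the vertex with clade $A$ is the observed frequency of $I_A$, and (1) and (2) can be solved from the leaves upward. It would be useful to find a consistent penalty whose efficiency is close to that of ML.

Two questions lie between the theorems. First, for a nonconcave cost, the number of taxa in Theorem 1(a) may depend on the cost, and we do not know whether a universal number suffices. Second, Theorem 1 uses the same function on every edge, while Theorem 2 couples the edges. We do not know whether a sum $\sum_e\varphi_{T,e}(q_e)$, with costs depending on position in the tree, can be consistent for all $n$.
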